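# Sparse LDU factorization beyond pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LDU factorization writes a nonsingular $n\times n$ matrix as a product of a lower triangular, a weighted permutation and an upper triangular matrix. The triangular factors are not unique. We show that this freedom can make them polynomially sparser than any pivoting can. Call a matrix generic if its nonzero entries are algebraically independent. We construct generic matrices with $O(n^{3/2})$ nonzero entries that have an LDU factorization without fill. On these matrices, Gaussian elimination and Malaschonok's recursive algorithm produce $\Omega(n^2)$ entries under every row and column order. Without genericity, the two sizes can be $O(n)$ and $\Omega(n^2/\log^2 n)$. For generic matrices the gain is at most $O((n\log n)^{2/3})$, and at most $O(\sqrt{n\log n})$ if the pivots lie on nonzero entries. Finally, every LDU factorization of a generic matrix has size $\Omega(n^{4/3})$ for the three-dimensional grid pattern and $\Omega(n^2)$ for a bounded-degree expander pattern.

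## Introduction

The triangular factors of a sparse matrix usually have many more nonzero entries than the matrix itself. The classical remedy for this fill is to reorder rows and columns before Gaussian elimination, for example by nested dissection [6]. For symmetric elimination with diagonal pivots, the limits of reordering on grids and on random sparse graphs are well known [7], [8].

The Bruhat decomposition places a permutation between the two triangular factors. Kolotilina and Yeremin [4] proposed it for sparse systems and made it unique by passing to a reduced form, which is again an LU factorization of a permuted matrix. Malaschonok gave block recursive algorithms for it, first over fields [2] and then, as the LDU factorization, over commutative domains [1]. Dumas, Pernet and Sultan [3] studied the pivoting strategies that lead to it. For the related reduction used in persistent homology, Bauer et al. [5] showed that particular reduction rules can differ in cost by a linear factor when the ordering is fixed.

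The paper [1] recommends its algorithm for sparse matrices and suggests moving the main diagonal into the two off-diagonal blocks. It also notes that its equation (15) has two versions, which place the lower right block in $L$ or in $U$. This raises a question: how much sparser can the factors become if all the non-uniqueness is used?

We show that dividing this block between $L$ and $U$ can beat both versions, and every other elimination under every ordering, by a factor of order $\sqrt n$. We are not aware of an earlier separation from optimally pivoted elimination. We then bound the possible gain for generic matrices, and prove a separator lower bound for their LDU factorizations that allows arbitrary pivots and cancellation.

## 1 Initial statement of the problem

We write $|M|$ for the number of nonzero entries of a matrix or vector $M$. Let $A$ be a nonsingular $n\times n$ matrix. A *factorization* of $A$ is an equality
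$$\Pi_1A\Pi_2=LDU,$$
where $\Pi_1,\Pi_2$ are permutation matrices, $L$ is lower triangular, $U$ is upper triangular, and $D$ has one nonzero entry in each row and column. Its *size* is $|L|+|U|$.

The factors may lie in any extension field. If they lie in the quotient field of a domain, the denominators of $L$ and $U$ can be moved into $D$ without changing the size.

The *pivots* are the positions in $A$ that correspond to the nonzero entries of $D$. A factorization is *without fill* if $LD$ and $DU$ vanish wherever $\Pi_1A\Pi_2$ does. Its pivots then lie on nonzero entries of $A$, and its size is at most $2|A|$.

A factorization is an *elimination* if $D$ is diagonal. Up to scaling, these are the results of Gaussian elimination with arbitrary row and column pivoting.

Let $\operatorname{ldu}(A)$ be the least size of a factorization, and $\operatorname{lu}(A)$ the least size of an elimination. Then
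$$2n\le \operatorname{ldu}(A)\le \operatorname{lu}(A)\le n(n+1).$$
We want to know how large the ratio $\operatorname{lu}(A)/\operatorname{ldu}(A)$ can be.

## 2 Preliminary information

### 2.1 The basis attached to a factorization

The permutations $\Pi_1,\Pi_2$ order the rows and the columns of $A$. Let the pivot $p=(r_p,c_p)$ correspond to $D_{ij}\ne0$. Put $x_p=\Pi_2U^{-1}e_j$, and let $X_p$ be its support. Since $Ax_p=D_{ij}\Pi_1^{-1}Le_i$, we have the following.

**Property 1.** The last nonzero entry of $x_p$ is at $c_p$, the first nonzero entry of $Ax_p$ is at $r_p$, and $|L|=\sum_p|Ax_p|$.

The $c_p$ are distinct, and so are the $r_p$. This gives a second property.

**Property 2.** If $\mathcal R$ and $\mathcal C$ are initial segments of the two orders, then the vectors $x_p$ with $c_p\in\mathcal C$ and $r_p\notin\mathcal R$ form a basis of $\ker A[\mathcal R,\mathcal C]$.

In an elimination, both orders list the pivots in the same sequence. We then number the pivots by *steps* $t=1,\dots,n$ and say that step $t$ *uses* $r_t$ and $c_t$. The transpose of an elimination of $A$ is an elimination of $A^T$ of the same size.

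### 2.2 Generic matrices

**Definition 1.** A matrix is *generic* if its nonzero entries are algebraically independent over a fixed base field.

The rank of a generic matrix is the largest number of nonzero entries in distinct rows and columns. For a set $X$ of columns, let $N(X)$ be the set of rows with a nonzero entry in $X$.

In a nonsingular matrix, we choose $n$ nonzero entries in distinct rows and columns and regard them as the diagonal. Rows and columns are then indexed by one vertex set $V$, with an arc $u\to v$ whenever the entry $(u,v)$ is nonzero. We have $X\subseteq N(X)$, and we put $\partial X=N(X)\setminus X$. A strongly connected set that avoids $\partial X$ is either contained in $X$ or disjoint from it.

The next lemma is a standard kind of fact about generic matrices (see [11]).

**Lemma 1.** *Let $M$ be generic and let $x\ne0$ have support $X$. Suppose that $Mx$ vanishes on a nonempty set $Z\subseteq N(X)$. Then the rows in $Z$ have nonzero entries in more than $|Z|$ columns of $X$, and $M[Z,X]$ has full row rank. Consequently, every $x\neq 0$ satisfies*
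$$|Mx|>|N(X)|-|X|. \tag{1}$$

**Proof.** Let $M[Z,X]$ have $e$ nonzero entries, lying in $s$ columns. Each row equation expresses one entry through the other entries of that row and $s-1$ fixed ratios of coordinates of $x$. Comparing transcendence degrees gives $e\le e-|Z|+s-1$, so $s>|Z|$.

The same holds for each nonempty subset of $Z$, so Hall's theorem gives full row rank. Finally, $Mx$ vanishes on at most $|X|-1$ rows of $N(X)$, which is (1). ∎

### 2.3 The recursive algorithm is an elimination

**Lemma 2.** *Apply the algorithm of [1] to any row and column permutation of a nonsingular matrix $A$, padded with zeros if necessary. Use either version of its equation (15) in each call. Then $|L|+|U|\ge\operatorname{lu}(A)$.*

**Proof.** To a pivot in position $(i,j)$ attach the column $Le_i$ and the row $e_j^TU$. They lie in the column space and the row space of the input.

We show by induction, for every input, that the pivots can be listed so that each attached column vanishes in the rows of earlier pivots, and each attached row vanishes in their columns. The input is a weighted sum of the products of these columns and rows, so such a list gives an elimination of $A$. The zero matrix and matrices of order one are immediate.

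Let $L_{ab},D_{ab},U_{ab}$ be the result of the recursive call for block $ab$, and let $\tilde A_{ab}$ be its input. Let $I_{ab},J_{ab}$ be the diagonal projectors on its pivot rows and columns, with complements $\bar I_{ab},\bar J_{ab}$. Equations (3), (9) and (16) of [1] give
$$L_{ab}\bar I_{ab}=\bar I_{ab},\qquad \bar J_{ab}U_{ab}=\bar J_{ab},$$
$$I_{11}\tilde A_{12}=\tilde A_{21}J_{11}=I_{21}\tilde A_{22}=\tilde A_{22}J_{12}=0.$$
For the second version of (15), equations (19)–(21) of [1] give, up to diagonal scalings,
$$L=\begin{pmatrix}L_{11}L_{12}&0\\ (*)I_{11}+\bar I_{21}(*)I_{12}&L_{21}L_{22}\end{pmatrix},\qquad U=\begin{pmatrix}U_{21}U_{11}&*\\0&U_{22}U_{12}\end{pmatrix}.$$

The attached columns of $L_{12}$ vanish in the pivot rows of $D_{11}$, so $L_{11}$ fixes them. Thus $L_{11}L_{12}$ collects the attached columns of its two factors unchanged. The other three products behave in the same way.

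List the blocks in the order $11,21,12,22$, with the inductive order inside each. The required zeros between blocks come from the four relations for the $\tilde A_{ab}$, the two zero blocks, and the factor $\bar I_{21}$. The first version of (15) gives the transposed shape and the order $11,12,21,22$. ∎

## 3 Statement of the results

The first two theorems show how much can be gained. By Lemma 2, their lower bounds apply to the algorithm of [1].

**Theorem 1.** *Let $8\mid k$ and $n=2k^2+1$. There is a generic, fully indecomposable $n\times n$ matrix $A$ with $|A|=O(n^{3/2})$ that has a factorization without fill, while*
$$\operatorname{lu}(A)\ge (n-1)^2/2048.$$

Here fully indecomposable means that no row and column permutations make $A$ block triangular with two or more square diagonal blocks.

**Theorem 2.** *For infinitely many $n$ there is a nonsingular $n\times n$ matrix $A$, not required to be generic, with $O(1)$ nonzero entries in each row and column, such that*
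$$\operatorname{ldu}(A)=O(n),\qquad \operatorname{lu}(A)=\Omega(n^2/\log^2n).$$

This ratio is within $O(\log^2 n)$ of the largest possible. The next two theorems give limits for generic matrices.

**Theorem 3.** *Let $A$ be generic and nonsingular, and let some factorization of $A$ have $|L|=m$. For every set $W$ of at least $2\sqrt m+2$ columns there is a set $X$ of columns with*
$$|W|/4\le|X\cap W|\le3|W|/4,\qquad |N(X)|-|X|\le3\sqrt m .$$

**Corollary 1.** *Let $A$ be generic, with nonzero diagonal and with off-diagonal pattern given by a graph $G$ on $n$ vertices. If $G$ is a cubic three-dimensional grid, then $\operatorname{ldu}(A)=\Theta(n^{4/3})$. If $G$ ranges over a family of bounded-degree expanders, then $\operatorname{ldu}(A)=\Theta(n^2)$.*

**Theorem 4.** *Let $A$ be generic and nonsingular of order $n\ge2$, with a factorization of size $m$.*

1. *We have $\operatorname{lu}(A)=O(m^{3/2}\log n)$. Hence $\operatorname{lu}(A)/\operatorname{ldu}(A)=O((n\log n)^{2/3})$.*
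2. *If the pivots lie on nonzero entries of $A$, then $\operatorname{lu}(A)=O(m\sqrt{n\log n})$.*

Thus, for generic matrices and pivots on nonzero entries, the ratio in Theorem 1 is optimal up to $O(\sqrt{\log n})$.

Over the base field $\mathbb Q$, the lower bounds also hold for all integer values of the indeterminates outside a hypersurface. Indeed, the values admitting a factorization with prescribed permutations and zero patterns form a constructible set. If this set misses the generic point, it lies in a hypersurface, and there are only finitely many such sets.

## 4 Design of the two families

### 4.1 Proof of Theorem 1

**The matrix.** Index the rows and columns of three matrices $B,C,T$ by pairs $(a,b)$ with $1\le a,b\le k$. The entry in row $(a,b)$ and column $(a',b')$ is nonzero

- in $B$, if $a=a'$;
- in $C$, if $b=b'$;
- in $T$, if $a=a'$ or $b=b'$.

So $B$ is a direct sum of dense $k\times k$ blocks $B_a$, and $C$ is a direct sum of dense blocks $C_b$. Put
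$$A_0=\begin{pmatrix}0&C\\B&T\end{pmatrix},$$
and obtain $A$ by adding a full last row and column. All nonzero entries are independent indeterminates, and $|A|=O(k^3)$.

As the diagonal in the sense of Section 2.2, take the diagonals of $B$ and $C$ and the last corner entry. The last vertex is joined to all others in both directions, so $A$ is fully indecomposable.

**The factorization.** Write $B=L_BU_B$ and $C=L_CU_C$. Split $T=T_1+T_2$, where $T_1$ holds the entries with $a=a'$. Then
$$A_0=\begin{pmatrix}L_C&0\\T_2U_C^{-1}&L_B\end{pmatrix}\begin{pmatrix}0&\mathbf I\\ \mathbf I&0\end{pmatrix}\begin{pmatrix}U_B&L_B^{-1}T_1\\0&U_C\end{pmatrix}. \tag{2}$$
The matrix $L_B^{-1}T_1$ is supported where $a=a'$, and $T_2U_C^{-1}$ is supported where $b=b'$. So (2) is without fill. Passing from $A_0$ to $A$ adds one pivot, one row of $L$ and one column of $U$, and still creates no fill.

**The lower bound.** Consider any elimination of $A$. Call $C_b$ *half used* once $k/2$ of its rows have been used. Call $B_a$ half used once $k/2$ of its columns have been used.

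Let $t^*$ be the first step after which one of the two families has $k/8$ half-used blocks. The other family then has at most $k/8$. Transposing $A$ and exchanging the two coordinates of the indices preserves the pattern and exchanges the families. We may therefore assume that $k/8$ blocks $C_b$ are half used.

Fix such a block $C_b$ and an integer $s$ with $k/4<s\le k/2$. Let $t\le t^*$ be the step that uses a row of $C_b$ for the $s$-th time. There are $k^2/32$ such steps in total.

The vector $Ax_t$ vanishes in $s-1$ rows of $C_b$ and is nonzero in another. All these rows have the same support, namely the columns of $C_b$ and the last column. So they all lie in $N(X_t)$, and by Lemma 1 the set $X_t$ contains at least $s$ columns of that support. Hence $X_t$ contains the column $(a,b)$ of $C_b$ for at least $k/4$ values of $a$.

For at least $k/8$ of these values, $B_a$ is not half used after step $t^*$. Then $X_t$ contains fewer than $k/2$ columns of $B_a$. But $N(X_t)$ contains all $k$ rows of $B_a$, because column $(a,b)$ of $T$ meets them. By (1),
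$$|Ax_t|>|\partial X_t|\ge \frac k8\cdot\frac k2.$$
Summing over the chosen steps gives $|L|\ge k^4/512=(n-1)^2/2048$. ∎

### 4.2 Proof of Theorem 2

**The matrix.** Let $q\ge6$, $w=2^q$ and $n=2qw$. Take a bipartite graph $\Gamma$ with $w$ vertices on each side and degrees bounded by an absolute constant, such that every set $S$ on either side has at least
$$\min(8|S|,\,3w/4) \tag{3}$$
neighbours. To obtain it, take a bounded-degree expander on $w$ vertices [12] and join copies of vertices whose distance is at most a sufficiently large constant.

Let $L_0$ be block lower bidiagonal, with $2q$ block rows of order $w$. Its diagonal blocks are diagonal matrices, and its subdiagonal blocks have the pattern $\Gamma$. Let $U_0$ have the transposed pattern. Let $D_0$ have the pattern $\left(\begin{smallmatrix}0&\mathbf I\\ \mathbf I&0\end{smallmatrix}\right)$, with blocks of order $n/2$. Take all nonzero entries of the three matrices to be independent indeterminates, and put
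$$A=L_0D_0U_0.$$
Then $A$ has $O(1)$ nonzero entries in each row and column, and $\operatorname{ldu}(A)=O(n)$. The matrix $A^T$ has the same form.

**A generic system.** For a vector $x$ put $z=D_0U_0x$, so that
$$L_0z=Ax,\qquad U_0x-D_0^{-1}z=0.$$
Divide $x$ and $z$ into blocks $x^1,\dots,x^{2q}$ and $z^1,\dots,z^{2q}$. The last block equation says that $x^{2q}$ is a diagonal rescaling of $z^q$. We use it to remove $x^{2q}$.

The remaining coefficients are algebraically independent. They form a square generic matrix $\mathcal A$ with nonzero diagonal, which maps $v=(z,x^1,\dots,x^{2q-1})$ to $(Ax,0)$. For the rest of this proof, $N$ and $\partial$ refer to $\mathcal A$.

Define the *layers* $V_1,\dots,V_{3q-1}$ as the index sets of
$$z^1,\dots,z^q,\ x^{2q-1},\dots,x^1.$$
The rows of $V_{i+1}$ meet the columns of $V_i$ in the pattern $\Gamma$ or its transpose. For $i\le2q-2$, the only other nonzero entries of a row in $V_{i+1}$ are its diagonal entry and, if $i\ge q$, one *extra entry* in the earlier layer $V_{2q-1-i}$. Different rows have their extra entries in different columns.

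The first $n/2$ rows of $A$, called *top rows*, form $V_1\cup\dots\cup V_q$. The first $n/2$ columns, called *left columns*, form $V_{2q}\cup\dots\cup V_{3q-1}$.

**Choice of steps.** Consider any elimination of $A$, and let $z_t,v_t$ correspond to $x_t$. Let $t^*$ be the first step after which only $w/64$ top rows, or only $w/64$ left columns, remain unused. By transposition we may assume the former. Then
$$x_t\text{ vanishes on at least }w/64\text{ left columns for every }t\le t^*. \tag{4}$$
Let $F$ consist of the $w/16$ top rows that are used last. If $r_t\in F$, then $\mathcal Av_t$ vanishes in every row of the layers outside $F$.

We first discard a small set on which expansion fails, a device familiar from fault-tolerant expanders [15]. For $P\subseteq V_1\cup\dots\cup V_{2q-2}$, let $\Gamma(P)$ be the set of $\Gamma$-neighbours of its vertices in the respective next layers. Let $P^\circ$ consist of $P$ and the rows whose extra entry lies in $P$, so that $|P^\circ|\le2|P|$.

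Choose $P$ maximal under inclusion subject to
$$|P|\le 3w/32,\qquad |\Gamma(P)\setminus(F\cup P^\circ)|\le4|P|.$$
The empty set satisfies these conditions. By (3), $8|P|\le|\Gamma(P)|\le|F|+6|P|$, so in fact $|P|\le w/32$. Maximality therefore gives
$$|\Gamma(Y)\setminus(F\cup P^\circ\cup\Gamma(P))|>4|Y| \tag{5}$$
whenever $Y\subseteq V_i\setminus P$, $i\le2q-2$ and $0<|Y|\le w/16$.

The $w/16$ vectors $(z_t^1,\dots,z_t^q)$ with $r_t\in F$ are linearly independent. Indeed, the leading half of $L_0$ maps them to the top halves of the $Ax_t$, which are independent by Property 1. So at most $w/32$ of them are supported in $P$. Also, only $w/64$ of them have $t>t^*$.

There remain at least $w/64$ steps $t\le t^*$ with $r_t\in F$ whose vector is not supported in $P$. Fix one of them. We show that $|Ax_t|\ge w/512$.

**Growth of the support.** Let $S$ be the support of $v_t$, and put $Y_i=(S\cap V_i)\setminus P$. The first nonempty $Y_i$ has $i\le q$.

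Suppose that $i\le 2q-2$, that $0<|Y_i|\le w/16$, and that no earlier $Y_j$ is larger than $Y_i$. The vector $\mathcal Av_t$ vanishes in the rows counted in (5) for $Y=Y_i$. These rows lie in $N(S)$ and have no nonzero entry in $P$. So they meet $S$ only in $Y_{i+1}$, in $Y_i$ and in at most one earlier $Y_j$. Lemma 1 gives
$$4|Y_i|<|Y_{i+1}|+2|Y_i|.$$
Starting from the first nonempty set, the sizes therefore at least double until they exceed $w/16=2^{q-4}$. Hence $|S\cap V_i|>w/16$ for some $i\le2q-3$.

Put $f_j=|V_j\setminus S|$ and $\beta_j=|V_j\cap\partial S|$, and suppose that $|\partial S|<w/512$. By (3), $f_{i+1}\le w/2+\beta_{i+1}<3w/4$.

The set $V_{j+1}\setminus N(S)$ has $f_{j+1}-\beta_{j+1}$ elements, and all its neighbours in $V_j$ lie outside $S$. So if $f_j<3w/4$, then (3) gives
$$f_{j+1}\le f_j/8+\beta_{j+1}<3w/4.$$
This applies for all $j\ge i+1$, and in particular from $j=2q-2$ onwards. Summing the geometric series,
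$$\sum_{j\ge2q}f_j\le\frac87\left(\frac1{64}\cdot\frac{3w}4+|\partial S|\right)<\frac w{64}.$$
This contradicts (4). Thus $|Ax_t|=|\mathcal Av_t|>|\partial S|\ge w/512$ by (1).

Summing over the chosen steps, we obtain
$$\operatorname{lu}(A)\ge \frac{w^2}{2^{15}}\ge\frac{n^2}{2^{17}\log_2^2n}.\qquad ∎$$

## 5 Limits of the gain

### 5.1 Proof of Theorem 3

Choose a diagonal as in Section 2.2, and put $\tau=\sqrt m$. Call a pivot $p$ *light* if $|Ax_p|\le\tau$. At most $\tau$ pivots are not light. By (1), a light pivot has $|\partial X_p|\le\tau-1$.

If a light pivot has $|W|/4\le|X_p\cap W|\le3|W|/4$, we are done. Otherwise each light pivot is *small*, with $|X_p\cap W|<|W|/4$, or *large*, with $|X_p\cap W|>3|W|/4$.

If there is a large pivot, take the one with the earliest column $c_p$. Let $\mathcal C$ be the set of columns before $c_p$, and put $X^*=X_p\setminus\{c_p\}$. If there is none, put $\mathcal C=X^*=V$. In both cases
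$$X^*\subseteq\mathcal C,\qquad|\partial X^*|\le\tau,\qquad|X^*\cap W|\ge3|W|/4-1,$$
and every light pivot with column in $\mathcal C$ is small.

Let $\mathcal R$ be an initial segment of the rows. Let $Y$ be the union of the sets $X_p$ over light pivots with $c_p\in\mathcal C$ and $r_p\notin\mathcal R$. We claim that
$$|\partial(Y\cap X^*)|\le3\tau. \tag{6}$$

Put $\mathcal K=\ker A[\mathcal R,\mathcal C]$ and $\sigma(X)=|X|-|N(X)\cap\mathcal R|$. Counting unknowns and equations gives $\dim\mathcal K\ge\sigma(Y\cup X^*)$.

The field is infinite, so $Y$ is the support of a single vector of $\mathcal K$. By Lemma 1, the matrix $A[N(Y)\cap\mathcal R,Y]$ has full row rank. Hence the vectors of $\mathcal K$ supported in $Y$ form a space of dimension exactly $\sigma(Y)$. By Property 2, this space contains all but at most $\tau$ vectors of a basis of $\mathcal K$. Therefore
$$\begin{aligned}\tau&\ge\sigma(Y\cup X^*)-\sigma(Y)\\&\ge|X^*\setminus Y|-|N(X^*)\setminus N(Y)|\\&\ge|X^*\setminus Y|-|X^*\setminus N(Y)|-|\partial X^*|\\&=|X^*\cap\partial Y|-|\partial X^*|.\end{aligned}$$
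So $|X^*\cap\partial Y|\le2\tau$. Since $\partial(Y\cap X^*)\subseteq\partial X^*\cup(X^*\cap\partial Y)$, this proves (6).

Now shrink $\mathcal R$, one row at a time, from the set of all rows to the empty set. The number $|Y\cap X^*\cap W|$ starts at zero and grows by less than $|W|/4$ at each change. At the end, $Y$ contains the column of every light pivot in $\mathcal C$, so this number is at least $3|W|/4-1-\tau\ge|W|/4$. At some moment it lies between $|W|/4$ and $|W|/2$, and we take $X=Y\cap X^*$. ∎

**Proof of Corollary 1.** Take any factorization and put $m=|L|$. If $n<2\sqrt m+2$, then $m=\Omega(n^2)$. Otherwise apply Theorem 3 with $W=V$. A set of between $n/4$ and $3n/4$ vertices has $\Omega(n^{2/3})$ outside neighbours in the grid [13], and $\Omega(n)$ in an expander. This gives both lower bounds. Nested dissection gives $O(n^{4/3})$ for the grid [8]. ∎

### 5.2 Auxiliary statements

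The first statement is nested dissection for directed graphs, with the bordered block triangular ordering of Eisenstat and Liu [10].

**Lemma 3.** *Let $A$ be generic with nonzero diagonal, and let $H\subseteq V$. Suppose that every strongly connected set $Q\subseteq V\setminus H$ contains a set $\Sigma$ with $|\Sigma|\le s$ such that all strong components of $Q\setminus\Sigma$ have at most $3|Q|/4$ vertices. Then*
$$\operatorname{lu}(A)\le2n|H|+2|A|\,s\,(1+\log_{4/3}n).$$

**Proof.** Put $H$ last. Order the strong components of $V\setminus H$ so that arcs between them go forward. In each component $Q$, put $\Sigma$ last and order $Q\setminus\Sigma$ recursively in the same way. All principal minors of $A$ are nonzero, so we can eliminate along the diagonal in this order.

For $v\notin H$, let $\Sigma(v)$ be the union of the separators of those components in the recursion that contain $v$. It has at most $\Delta=s(1+\log_{4/3}n)$ elements.

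Consider a path from $u$ to $v$ in $V\setminus H$ on which $u$ is the latest vertex. We claim that $u\in\Sigma(v)$. The path cannot leave the component $Q$ of $u$, since arcs between components go forward. Either $u$ lies in the separator of $Q$, or the whole path avoids this separator and we repeat the argument inside $Q\setminus\Sigma$.

An entry $(u,v)$ of $L$ or $U$ can be nonzero only if there is a path from $u$ to $v$ whose interior vertices precede both ends [9]. Let $u,v\notin H$. For an entry of $L$, this gives $u\in\Sigma(v)$. For an entry of $U$, it gives $u\in\Sigma(v')$, where $v'\to v$ is the last arc of the path (a loop if $u=v$). There are at most $n\Delta+|A|\Delta\le2|A|\Delta$ such entries. At most $2n|H|$ further entries involve $H$. ∎

**Lemma 4.** *Let $A$ be generic, with a factorization whose pivots lie on nonzero entries. Take the pivots as the diagonal, so that they are identified with the vertices. Then every strongly connected set $Q$ has a vertex $p$ that is last in $Q$ in both orders, and $Q\subseteq X_p$.*

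**Proof.** For initial segments $\mathcal R,\mathcal C$, Property 2 gives $\operatorname{rank}A[\mathcal R,\mathcal C]=|\mathcal R\cap\mathcal C|$. It follows that
$$\text{no path from }\mathcal R\setminus\mathcal C\text{ to }\mathcal C\setminus\mathcal R\text{ has all its interior vertices in }\mathcal R\cap\mathcal C. \tag{7}$$
Indeed, the arcs of such a simple path, together with the diagonal entries of the remaining vertices of $\mathcal R\cap\mathcal C$, would be $|\mathcal R\cap\mathcal C|+1$ nonzero entries in distinct rows and columns.

Let $p$ be last in $Q$ in the column order, and $p'$ last in the row order. If $p\ne p'$, a simple path from $p$ to $p'$ in $Q$ violates (7) for the rows before $p'$ and the columns before $p$. So $p=p'$.

Let $Q^+\supseteq Q$ be the set of vertices reachable from $p$ within the set of vertices that are not later than $p$ in either order. Apply (7) to the rows up to and including $p$, and to the columns before $p$. It shows that every arc from $Q^+$ to a column not later than $p$ ends in $Q^+$. By Property 1, we therefore have
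$$A[Q^+,Q^+]\,(x_p|_{Q^+})=\gamma e_p,\qquad\gamma\ne0.$$

For $v\in Q$, a simple path from $v$ to $p$ in $Q$, completed by diagonal entries, shows that the minor of $A[Q^+,Q^+]$ without row $p$ and column $v$ is nonzero. By Cramer's rule, $v\in X_p$. ∎

We call $p$ the *top* of $Q$.

### 5.3 Proof of Theorem 4

The entries of $A$ are polynomials in the $m$ nonzero entries of $LD$ and $U$. Since $A$ is generic, $|A|\le m$.

(1) We apply Lemma 3 with $H=\emptyset$ and $s=4\sqrt m$. If $|Q|<2\sqrt m+2$, take $\Sigma=Q$. Otherwise apply Theorem 3 with $W=Q$ and take $\Sigma=Q\cap\partial X$. Each strong component of $Q\setminus\Sigma$ lies in $Q\cap X$ or in $Q\setminus X$, so it has at most $3|Q|/4$ vertices.

This gives $\operatorname{lu}(A)=O(m^{3/2}\log n)$. The bound on the ratio follows from $\operatorname{lu}(A)\le n(n+1)$ and
$$\min\bigl(\sqrt m\log n,\ n^2/m\bigr)\le(n\log n)^{2/3}.$$

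(2) Take the pivots as the diagonal. Put $\tau=\sqrt{n/\log n}$ and $H=\{p:|Ax_p|>\tau\}$, so that $|H|\le m/\tau$.

Let $Q\subseteq V\setminus H$ be strongly connected. Among its strongly connected subsets with more than $|Q|/2$ vertices, choose one, $Q'$, whose top $p$ is earliest in the column order. Put $\Sigma=Q\cap(\{p\}\cup\partial X_p)$. By (1), $|\Sigma|\le\tau$.

Suppose that a strongly connected set $Q''\subseteq Q\setminus\Sigma$ has more than $|Q|/2$ vertices. It meets $Q'$, which lies in $X_p$ by Lemma 4, and it avoids $\{p\}\cup\partial X_p$. So it lies in $X_p\setminus\{p\}$. Its top then precedes $p$ in the column order, contrary to the choice of $Q'$.

Lemma 3 with $s=\tau$ now gives
$$\operatorname{lu}(A)=O(nm/\tau+m\tau\log n)=O\bigl(m\sqrt{n\log n}\bigr).\qquad ∎$$

## Example

We illustrate (2) on an integer matrix in its natural ordering. Let $\Lambda$ be the $k\times k$ matrix with $1$ on the diagonal and $-1$ on the subdiagonal. Then $\Lambda^{-1}$ is the lower triangular matrix of ones. Let $E$ be the $k\times k$ matrix of ones, and put
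$$A_0=\begin{pmatrix}0&\Lambda\Lambda^T\otimes\mathbf I\\ \mathbf I\otimes\Lambda\Lambda^T&\mathbf I\otimes E+E\otimes\mathbf I\end{pmatrix}.$$
Sending one summand of the lower right block to each factor gives
$$A_0=\begin{pmatrix}\Lambda\otimes\mathbf I&0\\E\Lambda^{-T}\otimes\mathbf I&\mathbf I\otimes\Lambda\end{pmatrix}\begin{pmatrix}0&\mathbf I\\ \mathbf I&0\end{pmatrix}\begin{pmatrix}\mathbf I\otimes\Lambda^T&\mathbf I\otimes\Lambda^{-1}E\\0&\Lambda^T\otimes\mathbf I\end{pmatrix}.$$
The off-diagonal blocks of $L$ and $U$ have $2k^3$ nonzero entries together.

The algorithm of [1] sends the whole block to $U$, where it becomes $\mathbf I\otimes\Lambda^{-1}E+E\otimes\Lambda^{-1}$. This matrix has $k^3+k^2(k^2-1)/2$ nonzero entries. For $k=64$, that is, for order $8192$, the two counts are $524\,288$ and $8\,648\,704$.

## Conclusion

The non-uniqueness of the LDU factorization can save fill that no reordering can save. An elimination treats one of any two pivots as the earlier one, and these choices must form a linear order. Formula (2) is free of this condition. A related effect is known for operation counts in automatic differentiation, where finer elimination rules can improve on vertex elimination [14].

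The freedom has limits. For generic matrices on three-dimensional grids and on expanders, it saves at most a constant factor. In particular, no LDU algorithm can return sparse factors for all nonsingular sparse matrices.

Our bounds count the entries of explicit triangular factors. They do not measure the length of these entries. They are also not lower bounds for solving linear systems, since both families of Section 4 can be handled by block substitution.

Two questions remain open. For generic matrices with pivots allowed on zero entries, we have only placed the exponent of the largest gain between $1/2$ and $2/3$. For arbitrary matrices, we do not know whether the factor $\log^2n$ in Theorem 2 can be removed.
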